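# Competing with Every Tree Policy in Recommender Systems: A Self-Financing Bandit Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online recommender must choose how finely to divide its users, how finely to cluster its items, and how many clusters to consider for each group of users. Song, Tekin and van der Schaar fix one layer of $K$ clusters. For Lipschitz payoffs on a $d$-dimensional context space, their regret bound has order $T^{(d+2)/(d+3)}$ at best. Later algorithms are minimax optimal when tuned to the problem, but general methods for learning the tuning lose a polynomial factor.

We give one algorithm whose regret against every tree policy $\pi$ on the layer is $\tilde O(\sqrt{T\,C(\pi)})$. The complexity $C(\pi)$ charges $m(K+S)$ for a region of contexts that is cut into $S$ pieces and served by $m$ distinct clusters. The policy need not be close to optimal, and no smoothness or density condition is required. For Lipschitz payoffs, the algorithm attains the minimax rate without knowing the Lipschitz constant. It also replaces $K$ in the leading term by the unknown number of locally optimal clusters. Run on the whole cluster tree, it attains the minimax rate of every layer with $K\le T^{d/(d+1)}$ at once. Lower bounds show that these rates and this threshold are optimal up to logarithmic factors.

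***Index terms***— Recommender systems; contextual bandits; item cluster tree; model selection.

## 1. INTRODUCTION

Streaming services, shops and news sites offer far more items than they can test on any one kind of user. They therefore group similar items into clusters and pool the feedback of users with similar contexts. Fine groups allow better recommendations, while coarse groups are learned sooner. The best compromise depends on the unknown payoffs.

Song, Tekin and van der Schaar [1] treat the $K$ clusters in one layer of an item tree as the arms of a contextual bandit. Their One-Layer Clustering Recommendation (OLCR) algorithm does not use the Lipschitz constant $L$. Its regret bound contains the exponents $1-(\alpha-\beta)$, $1-\beta/2$ and $1-(1-\alpha)/d$, where $\alpha,\beta$ are tuning parameters. The largest of the three is always at least $(d+2)/(d+3)$.

When $L$ is known, partitioning and nearest-neighbor methods [2]–[5] reach the optimal exponent, and the minimax rate is $(KL^d)^{1/(d+2)}T^{(d+1)/(d+2)}$. These methods compare the clusters anew in every small neighborhood. For the faster rates available under a margin condition, adaptation to unknown smoothness is impossible in general, but possible under self-similarity [6].

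A second line of work shares good arms among contexts. If $S$ contexts fall into $r$ groups with identical payoff vectors and $r$ is known, Lu and Zhang [8] obtain regret $\tilde O(\sqrt{r(S+K)T})$, improving on [7]. Azizi et al. [9] compete with a small set of arms over a sequence of tasks. Without an identifiability assumption, they need the size of that set, and their bound has a term growing as the $2/3$ power of the number of tasks.

A third line concerns model selection. Corralling [10] has been used to adapt to the resolution of the action space [11], [12]. In place of $\sqrt{CT}$ for a class of complexity $C$, it gives a bound of the form $D+CT/D$, with $D$ fixed in advance. Foster, Krishnamurthy and Luo [13] asked whether such a loss is avoidable. Marinov and Zimmert [14] showed that it is unavoidable for general policy classes.

We show that it can be avoided for a rich class of recommendation policies. Firstly, we compete with all tree policies simultaneously, each at the square root of its own complexity. Secondly, the complexity counts clusters locally, so it can be small even if every cluster is the best one somewhere. Thirdly, the layer need not be chosen in advance, and we determine the price of leaving it open. To our knowledge, no published algorithm has this simultaneous guarantee. Table I summarizes the comparison.

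**Table I. Comparison with earlier guarantees**

| | Optimal up to logarithms | Must be told | Uses a small number of good arms |
|---|---|---|---|
| [1] | No | Layer | No |
| [2]–[5] | Yes | Smoothness | No |
| [8] | Yes, for grouped finite contexts | Number of groups | Globally |
| [10]–[12] | Not for all classes at once | A trade-off parameter | No |
| This paper, one layer | Yes | Layer | Locally |
| This paper, all layers | Yes, for $K\le T^{d/(d+1)}$ | Horizon | Locally |

Our algorithm repeatedly searches for improvements to its current policy. The improvement certified in one step sets the exploration budget of the next, so exploration beyond a small floor is paid for by gains already made. The main lemma shows that, while some simple policy is much better than the current one, a small budget yields a gain of twice its size. The budget therefore grows until the gap closes.

Several ingredients have earlier sources. Mixing random products with products liked by other users is due to Awerbuch et al. [15]. Randomized tests at many scales are used for switching bandits [16], [17], and stopping tests early against a baseline appears in [8]. Letting a surplus over a baseline pay for risk appears in [18], [19]. Our contribution is a search whose gain is proportional to its budget, together with the compounding argument that this makes possible.

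## 2. SYSTEM MODEL

### 2.1. Recommender System

In period $t$, a context $x_t\in\mathcal X=[0,1]^d$ is drawn, independently of the past, from an arbitrary unknown distribution $P$. The recommender selects a cluster $k$ and shows a uniformly random item from it. It observes a payoff in $[0,1]$ whose conditional law depends only on $(k,x_t)$. The mean $\mu_k(x)$ is measurable in $x$.

A *cell of level $j$* is one of the $2^{jd}$ dyadic cubes of side $2^{-j}$ that partition $\mathcal X$. The following assumption of [1] is not needed for Theorem 1.

**Assumption 1 (Lipschitz condition for contexts).** There is an unknown $L>0$ such that $|\mu_k(x)-\mu_k(x')|\le L\|x-x'\|_\infty$ for all $k,x,x'$.

### 2.2. Item cluster tree

Each layer of the tree partitions the finite item set and refines the layer above. The algorithm receives a collection of clusters with weights $w_k\ge1$ satisfying $\sum_k1/w_k\le1$. We use two choices.

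- *One layer.* Take the $K$ clusters of a given layer, with $w_k=K$.
- *All layers.* List the distinct clusters in order of depth, and give the $r$-th one the weight $3r\log_2^2(r+1)$.

In the second case the reciprocals sum to at most $(1+\pi^2/6)/3<1$. Fewer than $2K$ distinct clusters lie in or above a layer of size $K$, so the weights in that layer are $O(K\log^2(2K))$. We assume no similarity between the items of a cluster.

### 2.3. Problem Formulation

A policy $\pi$ maps contexts to clusters and has value $V(\pi)=\mathbb E\,\mu_{\pi(x)}(x)$. Let $U(T)$ be the expected total payoff of the algorithm in $T$ periods. The expected regret against a layer $\mathcal K$, which is the benchmark of [1], is

$$R_{\mathcal K}(T)=T\,\mathbb E\max_{k\in\mathcal K}\mu_k(x)-U(T).$$

A *tree policy* partitions $\mathcal X$ into finitely many cells, called *regions*. It partitions each region $B$ into $S_B$ cells, called *pieces*, and labels each piece with a cluster. Regions and pieces may have different levels. The *menu* $M_B$ is the set of labels used in $B$. Define

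$$C(\pi)=\sum_B\sum_{k\in M_B}(w_k+S_B),\qquad w_\pi=\max_B\max_{k\in M_B}w_k. \tag{1}$$

For one layer, $C(\pi)=\sum_B|M_B|(K+S_B)$. Our goal is to make $TV(\pi)-U(T)$ small for all tree policies at once.

## 3. PROPOSED RECOMMENDATION ALGORITHM

The *Self-Financing Clustering Recommendation (SFCR)* algorithm is given in Table II. It keeps a policy $\sigma$ and an allowance $\eta$, which limits the expected payoff given up per period for exploration.

Stage $s$ uses $\tau=2^s$ and $\Lambda=2^{20}s$. It considers all tuples $(i,j,\varepsilon,p,f,\rho,y)$ with integers $0\le i\le j\le2s$ and

$$\varepsilon,\ p,\ f,\ \rho,\ 1/y\ \in\ \{1,2^{-1},\dots,2^{-3s}\}.$$

There are fewer than $\Lambda^7$ tuples. For a given tuple, put $n=2\Lambda/\varepsilon^2$ and $b=\lfloor p\tau/(12n)\rfloor$. The *search* with this tuple lasts $\tau$ periods and uses independent random choices, as follows.

1. A level-$j$ cell is *eligible* if it had at least $p\tau/4$ arrivals in the latest exploitation phase.
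2. Each level-$i$ cell is *open* with probability $f$. Each open cell has an urn, which initially contains one ball for cluster $k$ with probability $\min\{1,y/w_k\}$.
3. The first $2nb$ arrivals in each eligible cell are cut into $b$ consecutive *blocks* of length $2n$. Each block is *active* with probability $\rho$.
4. Suppose an active block begins in a cell $c$ that has not been won, and $c$ lies in an open cell with a nonempty urn. Draw a uniform ball from that urn and return it together with a copy. Start a *trial* of its cluster $k$.
5. During the block, the trial alternates between selecting $k$ and following $\sigma$. Let $Z$ be the sum, over completed pairs, of the first payoff minus the second. The trial is lost as soon as $Z<-n\varepsilon$. After $n$ pairs it is won if $Z\ge2n\varepsilon$, and lost otherwise.
6. If the trial is lost, its copy is removed from the urn. If it is won, the copy stays and $c$ is *won by $k$*.

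All other arrivals are served by $\sigma$. Thus successful clusters spread through an open cell, and unsuccessful ones are abandoned cheaply.

**Table II. Self-Financing Clustering Recommendation Algorithm**

```
 1: Input: clusters with weights w_k, and a number K_0 ≥ 1.
 2: Let σ be any constant policy.
 3: for stage s = 1, 2, ... do
 4:   Set η = η_0 = sqrt(K_0/τ).
 5:   repeat Λ^9 times (each repetition is a "step")
 6:     (Exploitation Phase) Follow σ for τ periods and count arrivals.
 7:     (Exploration Phase) Give τ periods to each tuple in turn:
          run its search if fρε ≤ η, and otherwise follow σ.
 8:     Score each tuple by εpW/32, where W is its number of won cells.
          Let g be the largest score.
 9:     On the won cells of one tuple with score g, replace σ by the winners.
10:     Set η = max{η_0, g}.
11:   end repeat
12: end for
```

**Theorem 1.** For every $T\ge2$ and every tree policy $\pi$ whose pieces have level at most $\log_2T$, SFCR satisfies

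$$TV(\pi)-U(T)\le c_0(\log T)^{21}\sqrt{T\left(C(\pi)+K_0+\frac{w_\pi^2}{K_0}\right)}, \tag{2}$$

where $c_0$ is an absolute constant. For one layer and $K_0=K$, the right side is $\tilde O(\sqrt{T\,C(\pi)})$.

*Proof:* See Appendix A.

Here $\tilde O$ hides an absolute constant and a fixed power of $\log T$. Note that $V(\pi)$ enters (2) with coefficient one, however far $\pi$ is from optimal.

To apply the theorem to a layer $\mathcal K$ of size $K$, consider for each level-$i$ cell the smallest subset of $\mathcal K$ that contains a best cluster at every point of the cell. Let $m_i\in[1,K]$ be the average size of these $2^{id}$ subsets. Write

$$F(a,m)=\sqrt{aKT}+(mL^d)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}.$$

**Corollary 1 (one layer).** Under Assumption 1, SFCR with $w_k=K_0=K$ has

$$R_{\mathcal K}(T)\le\tilde O\Big(\min\Big\{F(1,K),\ \min_{i\ge0}F(2^{id}m_i,m_i)\Big\}\Big). \tag{3}$$

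**Corollary 2 (all layers).** Under Assumption 1, SFCR with the all-layer weights satisfies (3) for every layer simultaneously, with the additional term $\tilde O(\sqrt{K_0T}+K\sqrt{T/K_0})$. For $K_0=T^{d/(d+2)}$, this term is $\tilde O(K^{1/(d+2)}T^{(d+1)/(d+2)})$ whenever $K\le T^{d/(d+1)}$.

*Proof:* See Appendix B.

The quantity $F(1,K)$ is the usual minimax rate. The remaining terms in (3) move $K$ out of the nonparametric term. Neither corollary can be improved by more than logarithmic factors.

**Theorem 2.**

(a) Let $i\ge0$, let $2\le m\le K$ be integers, and let $L>0$. For every algorithm and every $T$, there is an instance with uniform contexts, satisfying Assumption 1 and $m_i\le m$, on which

$$R_{\mathcal K}(T)\ge2^{-3d/2-6}\min\{T,\ F(1,K),\ F(2^{id}m,m)\}.$$

(b) Let $K\ge4$ be even, and split $K$ items into two equal clusters. Suppose an algorithm has regret at most $D>0$ against this two-cluster layer on all instances with constant means. On one such instance, its regret against the layer of single items is at least $\min\{T/32,\ KT/(1024D)\}$.

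*Proof:* See Appendix C.

Take $D=\tilde O(T^{(d+1)/(d+2)})$ in (b). The term $KT^{1/(d+2)}$ of Corollary 2 is then necessary, up to logarithms and the trivial cap $T$. Hence the threshold $T^{d/(d+1)}$ is sharp.

## 4. COMPARISON OF REGRET RATES

Table III evaluates the bounds on one family of problems; it involves no simulation. Take $L=1$ and $K=T^{d/(2d+4)}$. Divide the contexts into about $K$ equal regions, each with two clusters that are best in some unknown pattern. Every cluster may be best somewhere.

**Table III. Exponent of $T$ in the regret bound**

| $d$ | OLCR [1], best tuning | Worst-case minimax rate | SFCR |
|---|---|---|---|
| 1 | 19/24 | 13/18 | 2/3 |
| 2 | 17/20 | 13/16 | 3/4 |
| 4 | 19/21 | 8/9 | 5/6 |

The last column is the optimal exponent for only two clusters. The zooming bound of [3] counts all nearly optimal pairs of contexts and clusters. It remains at the worst-case rate when the losing clusters trail by about $(K/T)^{1/(d+2)}$.

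For the choice of layer, apply the corralling bound to grids with $S$ cells, taking $C=KS$ and $D=T^{(d+1)/(d+2)}$. The best $S$ gives $K^{1/(d+1)}T^{(d+1)/(d+2)}$. Corollary 2 lowers the exponent of $K$ to the optimal $1/(d+2)$.

Finally, place $S$ discrete contexts in distinct dyadic intervals. Theorem 1 gives regret $\tilde O(\sqrt{m(S+K)T})$ against the best policy with $m$ arms, for all $m$ at once. For bounded payoffs, this extends the bound of [8] to arbitrary payoff matrices and unknown $m$.

## 5. CONCLUSIONS

By spending certified gains on further exploration, a recommender can compete with every tree policy at the square root of that policy's complexity. The context resolution and the local menus then need no tuning, and the choice of layer costs only an additive term that is unavoidable. The constants and the power of the logarithm are large, and we have not optimized them. In the worst case with known $L$, tuned algorithms have smaller logarithmic factors. Our analysis also relies on i.i.d. contexts and does not give rates below $\sqrt T$.

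## APPENDIX A. PROOF OF THEOREM 1

We use Hoeffding's inequality and the following Chernoff bound. If $X$ is a sum of independent indicators, then with probability at least $1-2e^{-\Lambda}$,

$$\tfrac12\mathbb EX-\Lambda\le X\le2\mathbb EX+\Lambda. \tag{4}$$

This follows from Markov's inequality, since $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Put $\delta=e^{-\Lambda/2}$.

**Lemma 1.** A process makes at most $\tau$ attempts, deciding from the past whether to make another. Suppose that, after $h$ hits, an attempt is a hit with conditional probability at least $q(1+h)$, where $0<q\le1$. Then more than $4\Lambda/q$ attempts occur with probability at most $e^{-\Lambda}$.

*Proof.* Let $h_r$ count the hits in the first $r$ attempts. Set $\Phi_r=1/(1+h_r)$ if attempt $r$ occurs, and $\Phi_r=0$ otherwise, with $\Phi_0=1$. A hit multiplies $1/(1+h)$ by $1-1/(2+h)$. Since $(1+h)/(2+h)\ge1/2$, we get $\mathbb E\Phi_{r+1}\le(1-q/2)\mathbb E\Phi_r$.

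If attempt $r$ occurs, then $\Phi_r\ge1/(1+\tau)$. So it occurs with probability at most $(1+\tau)e^{-qr/2}$. Take $r=\lfloor4\Lambda/q\rfloor+1$. ∎

In the next two lemmas we condition on the history at the start of a step, which fixes $\sigma$ and $\eta$. For a cell of positive probability, write

$$\Delta(c,k)=\mathbb E[\mu_k(x)-\mu_{\sigma(x)}(x)\mid x\in c].$$

**Lemma 2 (cost and certified gain).** For every $t$ up to the length of the step, the expected payoff in its first $t$ periods is at least $t(V(\sigma)-\eta-\delta)$. With probability at least $1-\delta$, the step increases $V(\sigma)$ by at least $g$.

*Proof.* Searches with $b=0$ only follow $\sigma$. Consider a search with $b\ge1$, so that $p\tau\ge24\Lambda$.

*Eligible cells.* There are at most $4/p$ eligible cells. Put $a=\lceil p\tau/4\rceil\ge6\Lambda$. A cell with $P(c)<p/32$ is eligible with probability at most

$$(e\tau P(c)/a)^a\le e\tau P(c)\,(e/8)^{a-1}.$$

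Summing over cells shows that, except with probability $e^{-\Lambda}$,

$$P(c)\ge p/32\quad\text{for every eligible }c. \tag{5}$$

*Trials.* Condition on the sequence of level-$j$ cells visited during the search. Given the past at the start of a trial of $k$ in $c$, its paired differences are independent, lie in $[-1,1]$, and have mean $\Delta=\Delta(c,k)$.

Call the trial *accurate* if $|Z-r\Delta|\le n\varepsilon$ after each completed pair $r$. By Hoeffding's inequality, each such condition fails with probability at most $2e^{-n\varepsilon^2/2}=2e^{-\Lambda}$. So all trials of the search are accurate except with probability $2\tau e^{-\Lambda}$. An accurate trial has three properties.

- If it is won, then $\Delta\ge\varepsilon$.
- If $\Delta\ge3\varepsilon$, it is never lost.
- If it selects $k$ a total of $r+1$ times, then $Z\ge-n\varepsilon$ held after $r$ pairs. Hence $-(r+1)\Delta\le2n\varepsilon+1\le3n\varepsilon$.

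*Gain.* The won cells of a search are disjoint. By (5) and the first property, changing $\sigma$ on them adds at least $W\varepsilon p/32$ to its value. A union bound over fewer than $\Lambda^7$ searches proves the second claim.

*Cost.* Whether a trial selects $k$ in a given period is determined by the past, the algorithm's coins and the current level-$j$ cell $c$. The conditional expected loss relative to $\sigma$ in such a period is therefore $-\Delta(c,k)$.

The expected number of trials is at most $(4/p)bf\rho\le\tau f\rho/(3n)$. By the third property, any initial part of the search has expected loss at most

$$\tau f\rho\varepsilon+2\tau^2e^{-\Lambda}\le\tau(\eta+\delta).$$

The step begins with $\tau$ periods of exploitation, so at most $t/\tau$ searches begin in its first $t$ periods. This proves the first claim. ∎

Fix a tree policy $\pi$, write $C=C(\pi)$, and define

$$\Gamma_s=\Lambda^{12}\,\frac{\sqrt C+w_\pi/\sqrt{K_0}}{\sqrt\tau}.$$

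**Lemma 3 (return on exploration).** Suppose that the pieces of $\pi$ have level at most $2s$ and that $\gamma:=V(\pi)-V(\sigma)\ge\Gamma_s$. Then, with probability at least $1-\delta$,

$$g\ge2\min\{\eta,\ \gamma/\Lambda^8\}.$$

*Proof.* We select a regular part of $\pi$, choose a tuple suited to it, and count the cells won by that search.

*Step 1: a regular part of $\pi$.* Since $\Gamma_s\le\gamma\le1$, we have $C\le\tau$. There are at most $C$ pieces, and

$$\gamma=\sum_cP(c)\,\Delta(c,\pi(c)).$$

Discard the pieces with $\Delta(c,\pi(c))<\gamma/4$ or $P(c)<\gamma/(4C)$. The remaining pieces contribute at least $\gamma/2$.

Classify each remaining piece by the level $i$ of its region, its own level $j$, and the powers of two $\varepsilon,p,w$ for which

$$3\varepsilon\le\Delta(c,\pi(c))<6\varepsilon,\qquad p\le P(c)<2p,\qquad w/2<w_{\pi(c)}\le w.$$

Here $\varepsilon,p\in[\tau^{-3},1]$ and $w\in[1,\tau]$, so each of the five attributes takes at most $4s$ values. The sum of $\varepsilon p$ over the remaining pieces is at least $\gamma/24$. Keep the class with the largest share of this sum.

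A *family* is the set of kept pieces with a given region and a given label. We trim three times.

- Choose a power of two $\ell$ such that families with size in $[\ell,2\ell)$ contain at least a fraction $1/(4s)$ of the kept pieces. Keep exactly $\ell$ pieces from each such family, and discard the other families.
- In the same way, choose a power of two $m$ and keep exactly $m$ families in each region whose number of families lies in $[m,2m)$. Discard the other regions.
- Keep the half of the remaining regions with the smallest probabilities, rounding up. If $G$ regions are kept, each has probability at most $1/G$.

There are now $N=Gm\ell$ pieces. Put $\gamma'=\varepsilon pN$. Then

$$\gamma'\ge\frac{\gamma}{192(4s)^7}\ge\frac\gamma{\Lambda^7},\qquad pN\le1,\qquad Gm(w+m\ell)\le2C,\qquad m\le w\le2w_\pi. \tag{6}$$

The third inequality follows from (1). The inequality $m\le w$ follows from $\sum_k1/w_k\le1$.

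*Step 2: the tuple.* Let $\eta'=\min\{\eta,\gamma/\Lambda^8\}$ and $u=\eta'/\gamma'\le1/\Lambda$. From $\gamma\ge\Gamma_s$ we obtain

$$\gamma'^2\tau\ge\Lambda^{10}C,\qquad \eta'\gamma'\tau\ge\Lambda^5w_\pi. \tag{7}$$

For the second inequality, use $\eta\ge\sqrt{K_0/\tau}$ if $\eta'=\eta$, and use $C\ge w_\pi$ otherwise.

Keep $i,j,\varepsilon,p$ from Step 1. Since $\varepsilon\ge\gamma'$ and $N\le C$, we have $p\tau\varepsilon^2\ge\gamma'^2\tau/N\ge\Lambda^{10}$. Hence $b\ge p\tau\varepsilon^2/(48\Lambda)\ge1$. Choose powers of two as follows:

- $f$ is the smallest with $f\ge\min\{1,\ 4\Lambda\max(u,1/G)\}$;
- $\rho$ is the largest with $f\rho\varepsilon\le\eta'$;
- $y$ is the largest with $y\le\rho b\ell/(33\Lambda)$.

Put $z=\Lambda u/f\le1$. Then

$$\rho\le\frac{upN}{f}=\frac{zpN}{\Lambda}\le1,\qquad y\ge\frac{\rho b\ell}{66\Lambda}\ge\frac{\eta'\gamma'\tau}{2^{13}\Lambda^2fGm}. \tag{8}$$

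We claim that

$$y\ge\Lambda^2z(w+m\ell),\qquad my\ge4\Lambda w,\qquad y\ge4\Lambda. \tag{9}$$

For the first inequality, substitute $\eta'/f=z\gamma'/\Lambda$ in (8), and apply (7) and (6). For the second, consider two cases.

- If $u>1/G$, then $f\le8\Lambda u$. So $z\ge1/8$, and the first inequality suffices.
- If $u\le1/G$, then $fG\le8\Lambda$. By (7) and (8), $my\ge\Lambda^2w_\pi/2^{16}\ge4\Lambda w$.

The third inequality follows from the second and $m\le w$.

We also have $f\ge1/\tau$, $\rho\ge\eta'/2\ge\tau^{-1/2}/2$ and $y\le b\ell\le\tau$. So the tuple is among those of stage $s$. Its search is run, because $f\rho\varepsilon\le\eta$.

*Step 3: typical behavior of this search.* Under (5), a kept region contains at most $32/(Gp)$ eligible cells. By (8) and (9),

$$\rho\cdot\frac{32}{Gp}\le\frac{32zm\ell}{\Lambda}\le\frac y4. \tag{10}$$

In addition to (5) and the accuracy of all trials, we require the following events. Each follows from (4).

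(i) Every kept piece has at least $p\tau/2-\Lambda\ge p\tau/4\ge2nb$ arrivals in the exploitation phase, and again in the search. It is therefore eligible and completes all $b$ blocks.

(ii) At least $fG/4$ kept regions are open. Here either $f=1$ or $fG\ge4\Lambda$.

(iii) In every open kept region, the initial urn has at most $2y+\Lambda$ balls. It contains the labels of at least $(m/4)\min\{1,y/w\}$ of the region's families. Indeed, all the labels are present if $y\ge w$. Otherwise their expected number is at least $my/w\ge4\Lambda$.

(iv) At every time, each kept region has at most $y/2+\Lambda$ active blocks in progress. To see this, condition on the eligible cells and the sequence of visited cells. The blocks in progress are then fixed, with at most one per eligible cell. They are active independently, so (10) applies.

*Step 4: counting won cells.* Fix an open kept region, and a family in it whose label $k$ is in the initial urn. Call the start of a block in one of the family's pieces an *attempt* if, at that moment:

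- the piece has not been won;
- the urn has at most $4y$ balls;
- no trial of this search has yet violated accuracy.

We reveal a block's activity coin when the block starts. An attempt is a *hit* if the block is active and draws $k$.

Every piece of the family has $\Delta(c,k)\ge3\varepsilon$, so a hit can be lost only by violating accuracy. At an attempt after $h$ hits, the urn therefore holds at least $1+h$ balls labeled $k$. Lemma 1 applies with $q=\rho/(4y)$. Except with probability $e^{-\Lambda}$, the number of attempts is at most

$$16\Lambda y/\rho<b\ell/2. \tag{11}$$

We require (11) for all such families. Altogether, Steps 3 and 4 exclude events of total probability at most $100\tau^2e^{-\Lambda}\le\delta$.

If an open kept region ends with at least $y$ won cells, it has at least $zm\ell$ of them by (9). Otherwise, by (iii), (iv) and (9), its urn never has more than

$$(2y+\Lambda)+(y/2+\Lambda)+y\le4y$$

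balls. For a family represented in the initial urn, every piece that is never won then contributes $b$ attempts. By (11), more than half of that family's pieces are won. The region therefore has at least

$$\frac{m\ell}{8}\min\{1,y/w\}\ge\frac{zm\ell}{8}$$

won cells.

In both cases, (ii) gives $W\ge fGzm\ell/32=\Lambda uN/32$. Thus $g\ge\varepsilon pW/32\ge\Lambda\eta'/1024\ge2\eta'$. ∎

**Lemma 4 (one stage).** Suppose that the pieces of $\pi$ have level at most $2s$. From any starting policy, stage $s$ ends with $V(\pi)-V(\sigma)<\Gamma_s$, except with probability $2\Lambda^9\delta$.

*Proof.* Exclude the failure events of Lemmas 2 and 3 in all steps. Let $\gamma_r$ be the gap $V(\pi)-V(\sigma)$ before step $r$, and let $g_r$ be the score of that step. Then $\gamma_{r+1}\le\gamma_r-g_r\le\gamma_r$.

Suppose the gap never falls below $\Gamma_s$. The first allowance is $\eta_0$, and the allowance in step $r+1$ is at least $g_r$. By Lemma 3 and induction,

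$$g_r\ge2\min\{2^{r-1}\eta_0,\ \gamma_r/\Lambda^8\}.$$

For $r>s$ we have $2^{r-1}\eta_0\ge1$, so $\gamma_{r+1}\le(1-2\Lambda^{-8})\gamma_r$. There are at least $\Lambda^9/2$ such steps. The final gap is therefore at most $e^{-\Lambda}<\Gamma_s$, a contradiction. ∎

*Proof of Theorem 1.* All step and stage lengths are deterministic, and stage $s$ lasts between $\tau$ and $\Lambda^{16}\tau$ periods. Hence only stages $s\le1+\log_2T$ begin by time $T$.

If $2(s-1)<\log_2T$, then $\tau<2\sqrt T$. Such a stage contributes at most $2\Lambda^{16}\sqrt T$ to the left side of (2).

For any other stage, apply Lemma 4 to stage $s-1$ and the gain statement of Lemma 2 to every step of stage $s$. These fail with total probability at most $1/\tau$. When they hold, stage $s$ starts with $V(\sigma)\ge V(\pi)-\Gamma_{s-1}$. Each step then raises $V(\sigma)$ by at least $g$, while the next allowance is at most $\eta_0+g$. So every step of the stage starts with

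$$V(\sigma)-\eta\ge V(\pi)-\Gamma_{s-1}-\eta_0. \tag{12}$$

On the exceptional event, (12) fails by at most $2$, because $W\le4/p$ always gives $g\le1$.

By the cost statement of Lemma 2, the $t_s$ periods of stage $s$ up to time $T$ contribute at most $t_s(\Gamma_{s-1}+\eta_0+3/\tau)$. Since

$$t_s\le\min\{T,\Lambda^{16}\tau\}\le\Lambda^8\sqrt{\tau T},$$

this contribution is $O\big(\Lambda^{20}\sqrt T\,(\sqrt C+w_\pi/\sqrt{K_0}+\sqrt{K_0})\big)$. Summing over the stages proves (2). For one layer with $K_0=K$, we have $K_0=w_\pi^2/K_0=K\le C$. ∎

## APPENDIX B. PROOF OF THE COROLLARIES

Label each level-$j$ cell with a cluster of $\mathcal K$ that is best at its center. By Assumption 1, this policy loses at most $L2^{-j}$ at every context.

For $m\ge1$, put $H(m)=(mL^d)^{1/(d+2)}T^{(d+1)/(d+2)}$. Let $j(m)$ be the largest integer with $2^{j(m)}\le\max\{1,(L^2T/m)^{1/(d+2)}\}$. Then

$$TL2^{-j(m)}\le2H(m),\qquad \sqrt{Tm2^{j(m)d}}\le\sqrt{mT}+H(m). \tag{13}$$

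First take $j=j(K)$ and make every piece its own region. Then $C(\pi)\le2K2^{jd}$. Theorem 1 and (13) give the bound $F(1,K)$.

Next take the level-$i$ cells as regions and set $j=\max\{i,j(m_i)\}$. Choose the labels from the subsets that define $m_i$. Then

$$C(\pi)\le m_i(2^{id}K+2^{jd})\le m_i\big(2\cdot2^{id}K+2^{j(m_i)d}\big).$$

Theorem 1 and (13) give the bound $F(2^{id}m_i,m_i)$. In either construction, if $j>\log_2T$, the stated upper bound on $C(\pi)$ exceeds $T$, and the conclusion follows from $R_{\mathcal K}(T)\le T$. This proves Corollary 1.

For Corollary 2, we may assume $K\le T$. The weights in the layer are then $O(K\log^2T)$, so the same policies and (2) give the first claim. With $K_0=T^{d/(d+2)}$, the additional terms are $T^{(d+1)/(d+2)}$ and $KT^{1/(d+2)}$. Both are at most $K^{1/(d+2)}T^{(d+1)/(d+2)}$ when $K^{d+1}\le T^d$. ∎

## APPENDIX C. PROOF OF THEOREM 2

Part (a) uses the usual bump construction, as in [2], [3]. Part (b) follows the argument of [20]. All payoffs are Bernoulli. We use $\mathrm{kl}(\frac12,\frac12+v)\le4v^2$ for $0\le v\le\frac14$.

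*(a)* Let each cluster be a single item. Define $\xi$ by

$$T\xi=\min\{T,\ F(1,K),\ F(2^{id}m,m)\},$$

and let $q_0$ be the smallest power of two that is at least $\max\{1,2L/\xi\}$.

One of the two terms of $F(1,K)$ is at least $T\xi/2$, which gives $Kq_0^d\ge T\xi^2/4$. Likewise, either $mq_0^d\ge T\xi^2/4$ or $2^{id}mK\ge T\xi^2/4$.

In the first case, take $A=m$ and $q=q_0$. In the second, take $A=K$ and let $q$ be the largest power of two with $q\le q_0$ and $q^d\le2^{id}m$. In both cases $Aq^d\ge2^{-d}T\xi^2/4$. For $\Delta=2^{-d/2}\xi/16$, it follows that

$$\Delta^2\le\frac{Aq^d}{32T},\qquad\text{and}\qquad \Delta\le\frac L{4q}\ \text{ if }q\ge2.$$

Divide $\mathcal X$ into $q^d$ equal cells. Give each cell $c$ an independent uniform label $k_c\in\{1,\dots,A\}$. On $c$, cluster $k_c$ has mean

$$\tfrac12+\min\{\Delta,\ L\operatorname{dist}_\infty(x,\partial c)\},$$

or $\frac12+\Delta$ if $q=1$. All other means are $\frac12$.

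Assumption 1 holds. We have $m_i\le m$, because either $A=m$ or each level-$i$ cell meets at most $m$ grid cells. On the concentric subcube of $c$ with half the side, cluster $k_c$ leads by $\Delta$.

Fix $c$ and the other labels. Let $\mathbb P_k$ be the law of the history when $k_c=k$, and let $\mathbb P_0$ be the law with no bump in $c$. Let $N_k$ count the selections of $k$ in $c$. Then

$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le4\Delta^2\mathbb E_0N_k,\qquad \sum_k\mathbb E_0N_k\le T/q^d.$$

By the inequalities of Pinsker and Jensen, the average total variation distance over $k\le A$ is at most $1/4$.

The context $x_t$ is independent of the past. Given that it lies in the subcube, the probability of selecting $k_c$, averaged over $k_c$, is therefore at most $1/A+1/4\le3/4$. Summing over periods and cells gives average regret at least $2^{-d}T\Delta/4=2^{-3d/2-6}T\xi$. Some labeling has at least this regret.

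*(b)* Put $\Delta=\min\{1/8,\ K/(256D)\}$. Give mean $\frac12+\Delta$ to the items of the first cluster and mean $\frac12$ to those of the second. By hypothesis, items of the second cluster are shown at most $D/\Delta$ times in expectation. The least shown of them has expected count at most $\min\{2D/(K\Delta),\ T/2\}$.

Raise this item's mean to $\frac12+2\Delta$. The divergence between the two laws of the history is at most $16\Delta^2\cdot2D/(K\Delta)\le1/8$, so their total variation distance is at most $1/4$. In the new instance the item is thus shown at most $3T/4$ times in expectation. Every other item loses at least $\Delta$ against it, so the regret is at least $T\Delta/4$. ∎
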